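# Additive Hardness Results on Finding Leafless Elementary Trapping Sets and Elementary Absorbing Sets of Regular LDPC Codes of Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a low-density parity-check (LDPC) code of variable degree $\alpha$, a leafless elementary trapping set (LETS) of size $a$ has $b\le(\alpha-2)a$ unsatisfied checks. Minimizing $b$ for a given $a$ is known to be NP-hard to approximate within any factor, but the known reduction only separates $b=0$ from infeasibility. We prove that additive approximation is also hard, on $(\alpha,\beta)$-regular Tanner graphs of logarithmic girth, even when a LETS of size $a$ is supplied. For all $\alpha,\beta\ge3$, it is NP-hard to distinguish $b=0$ from $b\ge c(\alpha-2)a$, where $c>0$ is an absolute constant. For every $\epsilon>0$ and every sufficiently large fixed $\beta$, it is NP-hard under randomized reductions to distinguish $b=0$ from $b\ge(\alpha-2-\frac{\alpha-2}{2\alpha-3}-\epsilon)a$. In this last setting, for $\alpha\ge4$, we obtain the optimal gap for elementary absorbing sets: $b=0$ versus $b\ge(\lfloor\frac{\alpha-1}{2}\rfloor-\epsilon)a$.

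## I. Introduction

Iterative decoders of LDPC codes fail at high signal-to-noise ratios mainly because of subgraphs of the Tanner graph known as *trapping sets* [1]. An $(a,b)$ trapping set has $a$ variable nodes and $b$ unsatisfied check nodes. For variable-regular codes on the Gaussian channel, the dominant ones are typically *leafless elementary trapping sets (LETSs)* [2], among which the *elementary absorbing sets (EABSs)* [3] have received particular attention. For a given size, sets with small $b$ tend to be the most harmful. A code designer therefore wants to know how small $b$ can be.

McGregor and Milenkovic [4] proved hardness of constant-factor approximation for several trapping set problems. Dehghan and Banihashemi [5] studied *Min-$b$-LETS*, which asks for the least $b$ such that a given $(\alpha,\beta)$-regular Tanner graph has an $(a,b)$ LETS. Their main theorem states that, for $3\le\alpha\le\beta$, this problem is NP-hard to approximate within any factor. They proved the same for EABSs. More recently, Jia, Peng, Liu, Wang and Yan [6] showed that the minimum distance problem, which concerns $(a,0)$ trapping sets, is NP-complete on $(\alpha,\beta)$-regular graphs for all $\alpha,\beta\ge3$.

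The reductions in [5] and [6] do not bound the additive error in $b$. The size $a$ in [5] is so large that every LETS of that size has $b=0$, and the negative instances have no feasible solution at all. Those graphs also have many 4-cycles, which code designers avoid. This leaves open whether, given one LETS of size $a$ in a graph of large girth, one can efficiently find another whose $b$ is close to the minimum.

In this paper, we answer this question in the negative. Every LETS satisfies $b\le(\alpha-2)a$, and every EABS satisfies $b\le\lfloor\frac{\alpha-1}2\rfloor a$, so no gap can exceed these values. We prove the following for $(\alpha,\beta)$-regular graphs with $n$ variable nodes and girth $\Omega(\log n)$, with a feasible solution included in the input.

1. For all $\alpha,\beta\ge3$, it is NP-hard to distinguish $b=0$ from $b\ge c(\alpha-2)a$ for LETSs, where $c>0$ is absolute (Theorem 1). This implies the main theorem of [5] and removes its condition $\alpha\le\beta$.
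2. For $\alpha\ge3$, $\epsilon>0$ and $\beta\ge\beta_0(\alpha,\epsilon)$, it is NP-hard under randomized reductions to distinguish $b=0$ from $b\ge(\alpha-2-\frac{\alpha-2}{2\alpha-3}-\epsilon)a$ for LETSs (Theorem 2). For small $\epsilon$, this is within $a/2$ of the largest possible gap, whatever $\alpha$ is.
3. For $\alpha\ge4$, $\epsilon>0$ and $\beta\ge\beta_0(\alpha,\epsilon)$, it is NP-hard under randomized reductions to distinguish $b=0$ from $b\ge(\lfloor\frac{\alpha-1}2\rfloor-\epsilon)a$ for EABSs (Theorem 3). This is optimal.

Several of our tools come from earlier work. We obtain large girth by edge switching in the manner of Erdős and Sachs [7], and we enforce consistency with expanders as in [8]. Filling up check degrees with a high-girth gadget analyzed by the Moore bound appears in [6]. Theorem 2 starts from Khot's smooth Label Cover [9]. Its random degree reduction is related to the sparsification arguments of [10]–[12] for constraint satisfaction. The results of [11], [12] concern large degrees and almost satisfiable instances, whereas we need degree as small as three and exactly $b=0$. We must also handle trapping sets that use many labels of one variable.

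Section II contains definitions and two construction lemmas. Sections III and IV treat LETSs and EABSs, respectively, and Section V concludes the paper.

## II. Preliminaries

A Tanner graph $G=(U\cup W,E)$ is a simple bipartite graph with $n=|U|$ variable nodes and a set $W$ of check nodes. It is *$(\alpha,\beta)$-regular* if the variable nodes have degree $\alpha$ and the check nodes have degree $\beta$. The *girth* is the length of a shortest cycle. In a multigraph, loops and parallel edges count as cycles.

For $S\subseteq U$, a check is *unsatisfied* if it has an odd number of neighbors in $S$. Let $b_G(S)$ be the number of such checks, and let $n_2(S)$ be the number of checks joined to $S$ by at least two edges. The set $S$ is an *elementary trapping set (ETS)* if no check has more than two neighbors in $S$. If the variable degree is $\alpha$, an ETS satisfies
$$b_G(S)=\alpha|S|-2n_2(S).\tag{1}$$
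An ETS is a *LETS* if each of its nodes has at least two satisfied checks, and an *EABS* if each has more than $\alpha/2$. In particular, for $\alpha\ge3$, an $(a,0)$ ETS is both a LETS and an EABS. As in the reductions of [5], these sets need not be connected.

We study the following promise problems.

- *Gap-LETS$(\alpha,\beta,s)$*: Given an $(\alpha,\beta)$-regular Tanner graph, an integer $a$ and a LETS of size $a$, distinguish the case where an $(a,0)$ LETS exists (*Yes*) from the case where every LETS of size $a$ has $b\ge sa$ (*No*).
- *Gap-EABS$(\alpha,\beta,s)$*: The same problem with EABSs in place of LETSs.

An algorithm that finds a solution whose $b$ exceeds the minimum by less than $sa$ solves the corresponding gap problem. Our randomized reductions always preserve Yes instances, and preserve No instances with probability $1-o(1)$. They exclude polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Throughout, $\alpha,\beta,\epsilon$ are fixed, implied constants may depend on them, and instances are sufficiently large.

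We use four known results.

- **(K1)** [13] There is $\gamma_0>0$ for which the following is NP-hard. Given a 3-CNF formula with three distinct variables per clause and five occurrences per variable, distinguish whether it is satisfiable (Yes) or every assignment falsifies at least a $\gamma_0$ fraction of its clauses (No).
- **(K2)** [14] In the clause–variable game, one prover receives a random clause and returns an assignment satisfying it. The other receives a random variable of that clause and returns its value. They win if they agree. For the No formulas in (K1), the $\ell$-fold parallel repetition of this game has value at most $2^{-c_0\ell}$, where $c_0>0$ is absolute.
- **(K3)** [15] Given $m$, one can construct in polynomial time a 6-regular graph $X$ of even order $L\ge m$, with girth $\Omega(\log L)$ and second largest eigenvalue at most $2\sqrt5$. Consequently, at least $\frac34\min\{|Z|,L-|Z|\}$ edges leave each node set $Z$.
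- **(K4)** [16] For each $\epsilon'>0$ there is $C$ such that every graph with $\nu$ nodes and girth greater than $C\log\nu$ has at most $(1+\epsilon')\nu$ edges.

A *scheme* is a graph $F$ with half-edges, called *stubs*, attached to its nodes. Each node carries at most $\Delta$ edges and stubs in total, where $\Delta\ge2$. The stubs are partitioned into sets $P_1,Q_1,P_2,Q_2,\ldots$ with $|P_i|=|Q_i|\ge L$. A *wiring* chooses a perfect matching between $P_i$ and $Q_i$ for each $i$, and adds the matched pairs to $F$ as edges.

**Lemma 1.** *Suppose that $F$ has girth at least $g\ge3$ and that $L\ge\Delta^{4g+4}$. Any wiring can be repaired in polynomial time into a wiring of girth at least $g$. For a uniformly random wiring, with probability at least $1-2L^{-1/4}$, the repair replaces at most $2\Delta L^{-1/4}|V(F)|$ edges.*

*Proof.* Put $J=\Delta^{g+1}$. At most $J$ stubs lie at distance less than $g$ from any node.

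We first show how to enlarge a partial wiring of girth at least $g$ by one edge, while removing at most one of its edges. Take unmatched stubs $p\in P_i$ and $q\in Q_i$. Let $Z$ be the set of the at most $2J$ stubs at distance less than $g$ from $p$ or $q$. If $Q_i\setminus Z$ contains an unmatched stub, join it to $p$. Otherwise, since $L>2J$, some matched pair $p'\in P_i$, $q'\in Q_i$ lies outside $Z$. Replace $p'q'$ by $pq'$ and $p'q$. A cycle through exactly one new edge is longer than $g$. A cycle through both contains either an old path from $p$ to $p'$, of length at least $g$, or an old path from $p'$ to $q'$ avoiding $p'q'$, of length at least $g-1$. Thus the girth remains at least $g$.

To repair a wiring, delete the wired edges at all nodes on cycles shorter than $g$, and complete the wiring by the step above.

For a random wiring, fix a node $v$. As long as an unrevealed stub is at distance less than $g$ from $v$ in the revealed graph, which includes $F$, reveal its partner. There are at most $J$ steps, and each closes a cycle shorter than $g$ with probability at most $J/(L-J)$. If none does, then $v$ lies on no such cycle. Hence $v$ lies on one with probability at most $J^2/(L-J)\le2L^{-1/2}$. Markov's inequality finishes the proof. ∎

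The next lemma makes a graph regular and plants a feasible solution in it.

**Lemma 2.** *Fix $\alpha,\beta\ge3$, an integer $h$ with $2\le h<\alpha$, and $\epsilon>0$. Let $a$ be even. Let $H$ be a Tanner graph with variable degree $\alpha$, check degrees at most $\beta$, $O(a)$ nodes and girth $\Omega(\log a)$. One can construct in polynomial time an $(\alpha,\beta)$-regular graph $G$ of girth $\Omega(\log n)$ with the following properties.*

*(a) $G$ contains $H$, and the variable nodes of $H$ keep their neighborhoods.*

*(b) $G$ comes with an ETS of size $a$ in which each node has exactly $h$ satisfied checks.*

*(c) For every set $S$ of $a$ variable nodes, with $S_H$ denoting its part in $H$,*
$$b_G(S)\ge b_H(S_H)+(\alpha-h)(a-|S_H|)-\epsilon a.\tag{2}$$

*A randomized construction achieves $n=O(a)$ as well, with (c) holding with probability $1-o(1)$.*

*Proof.* Lemma 1 gives an $h$-regular bipartite graph on $a$ nodes with girth $\Omega(\log a)$. Regard its nodes as variable nodes, place a check on each edge, and give each node $\alpha-h$ private checks. This provides the set in (b). Let $H'$ be the disjoint union of this graph and $H$. Each selected node of $H'\setminus H$ contributes at least $\alpha-h$ to $b_{H'}$.

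Give each check of $H'$ the stubs it needs to reach degree $\beta$. We add new nodes until there are $n$ variable nodes and $\alpha n/\beta$ checks, where $\beta$ divides $n$. The two sides then have equally many stubs. We will join them so that:

$(*)$ every set $S'$ of $s\le a$ new variable nodes is adjacent to $k\ge(\alpha-1)s-\epsilon a/2$ new checks.

This implies (2). Indeed, add the $\alpha s$ edges of the new nodes of $S$ one at a time. The first edge at each of the $k$ new checks raises $b$ by one, and any other edge lowers it by at most one. The net change is at least $2k-\alpha s\ge(\alpha-h)s-\epsilon a$.

*Deterministic construction.* Take $C$ from (K4) for $\epsilon'=\epsilon/(4\alpha+8)$, and let $g=\lceil C\log((\alpha+2)a)\rceil+3$. Attach to each stub of $H'$ its own tree of new nodes, of depth $g$, in which all nodes of smaller depth have full degree. Add enough isolated nodes, with $n=a^{O(1)}$, for Lemma 1 to apply to the forest of new nodes. Wire this forest with girth at least $g$.

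Different roots are at distance at least $g$ within the new nodes. Therefore the graph obtained from $G$ by merging $H'$ into one node has girth at least $g$, and $G$ has girth $\Omega(\log n)$. The set $S'$, its $k$ new checks and the merged node span $\alpha s$ edges on $s+k+1\le(\alpha+2)a$ nodes. By (K4), $\alpha s\le s+k+1+\epsilon a/4$, which gives $(*)$.

*Randomized construction.* Use $N\ge2a$ new variable nodes and a uniformly random wiring. Reveal the edges of $S'$ in turn. Call an edge *wasted* if it ends in $H'$ or at a check that was already reached. Given the past, this has probability at most $q=C_1a/N$, where $C_1$ is a constant independent of $N$. The probability that some $S'$ has more than $s+\epsilon a/4$ wasted edges is at most
$$\sum_{s}\frac{N^s}{s!}\,2^{\alpha s}q^{s+\epsilon a/4}\le\exp(2^\alpha C_1a)\,q^{\epsilon a/4}.$$
This is $o(1)$ when $N/a$ is a large enough constant. With probability $1-o(1)$, Lemma 1 restores girth $\Omega(\log a)$ by replacing $o(a)$ edges, and $(*)$ follows. ∎

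In both reductions below, a *block* is a path of $t$ variable nodes in which consecutive nodes share a check of degree two. A block needs
$$D=(\alpha-2)t+2$$
further edges for all its variable nodes to have degree $\alpha$. During wiring we treat it as one node with $D$ stubs. Expanding it afterwards does not decrease the girth.

## III. Computational Complexity of Approximating LETSs

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $\alpha,\beta\ge3$, Gap-LETS$(\alpha,\beta,c(\alpha-2))$ is NP-hard on graphs of girth $\Omega(\log n)$. In the No instances, every set of $a$ variable nodes, elementary or not, has $b\ge c(\alpha-2)a$. Under randomized reductions, one may also require $a=\Theta(n)$.*

*Proof.* We reduce from (K1) in four steps.

**Step 1.** (A gap version of monotone 2-in-3 SAT.) Let $\Phi$ have $m_0$ clauses, and let $R(\cdot,\cdot,\cdot)$ state that exactly one argument is true. We use a standard gadget for this relation, whose hardness goes back to [17]. For each variable $x$, introduce $\bar x,f_x,f'_x$ and the triples $R(x,\bar x,f_x)$ and $R(f'_x,f_x,f_x)$. They force $\bar x=\neg x$. For each clause $l_1\vee l_2\vee l_3$, introduce four new variables and the triples
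$$R(\bar l_1,z_1,z_2),\qquad R(z_2,l_2,z_3),\qquad R(z_3,z_4,\bar l_3).$$
These can be satisfied exactly when the clause is true.

There are $m\le5m_0$ triples, and each variable occurs at most six times. Each violated triple accounts for at most five false clauses. Now complement all truth values, so that a triple is satisfied when exactly two of its entries are true. In the Yes case, all triples can be satisfied. In the No case, every assignment violates at least $\gamma m$ of them, where $\gamma=\gamma_0/25$.

**Step 2.** (Construction of $H$.) Take $X$ and $L\ge m$ from (K3). Set $(t,r)=(1,\lfloor\alpha/9\rfloor)$ if $\alpha\ge9$, and $(t,r)=(7,1)$ otherwise. In both cases $D\ge9r$. Order the occurrences of each variable cyclically, and write $o^+$ for the successor of an occurrence $o$.

For each of the $3m$ occurrences, create a *cloud* of $L$ blocks. Add the following checks.

1. For each triple, add $r$ layers of $L$ checks of degree three. Each check has one neighbor in each of the three clouds, and each layer uses each of their blocks once.
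2. For each $o$, add $r$ layers of $L$ checks of degree two. Each layer matches the blocks of $o$ with those of $o^+$.
3. On each cloud, place $r$ copies of $X$, with one check of degree two for each edge.
4. On each cloud, add $D-9r$ layers of $L/2$ checks of degree two, each layer pairing up the blocks.

Lemma 1 lets us make all these assignments with girth $\Omega(\log L)$. For item 3, include the copies of $X$ in $F$, give each of their nodes one stub, and wire each copy to its cloud. Then merge each node of a copy with its block. This divides the girth by at most three.

Set $a=2mLt$. In the Yes case, the clouds of the true occurrences contain $a$ variable nodes, and every check has zero or two neighbors among them. They form an $(a,0)$ ETS.

**Step 3.** (The No case.) We show that, with $c_1=10^{-6}$, every set $S$ of variable nodes of $H$ satisfies
$$b_H(S)\ge c_1\alpha\,\big(|S|-(1-\gamma)a\big).\tag{3}$$

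Write $b=b_H(S)$, and first suppose that $S$ is a union of blocks. Let $y_o\in\{0,1\}$ record whether most blocks of cloud $o$ are in $S$. Let $\mu$ be the total number of blocks that disagree with the majority of their cloud. The checks of item 3 give $b\ge\frac34r\mu$.

Let $\nu_1$ count the triples with an odd number of occurrences having $y_o=1$. Let $\nu_2$ count the occurrences with $y_o\ne y_{o^+}$. Each minority block lies on $3r$ checks of items 1 and 2, so
$$b\ge rL(\nu_1+\nu_2)-3r\mu,\qquad\text{and hence}\qquad rL(\nu_1+\nu_2)\le5b.$$

Changing $y$ at no more than $6\nu_2$ occurrences turns it into an assignment to the variables. Thus at most $(1-\gamma)m+6\nu_2$ triples have exactly two occurrences with $y_o=1$. It follows that $\sum_oy_o\le2(1-\gamma)m+12(\nu_1+\nu_2)$, and so
$$|S|\le t\Big(L\sum_oy_o+\mu\Big)\le(1-\gamma)a+62\,tb/r.\tag{4}$$

If $\alpha\ge9$, every set is a union of blocks and $r\ge\alpha/18$, so (3) holds. If $\alpha\le8$, each partly selected block contains an unsatisfied check, so there are at most $b$ such blocks. Removing their nodes from $S$ removes at most $6b$ nodes and leaves at most $49b$ unsatisfied checks. Then (4) gives $|S|\le(1-\gamma)a+(6+434\cdot49)b$, and (3) holds again.

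**Step 4.** (Completion.) Apply Lemma 2 with any $2\le h<\alpha$ and $\epsilon=c_1\gamma/2$. The $(a,0)$ ETS of the Yes case survives. In the No case, (2), (3) and $b_H\ge0$ show that every set $S$ of size $a$ satisfies
$$b_G(S)\ge c_1(\alpha-h)\big(|S_H|-(1-\gamma)a\big)+c_1(\alpha-h)(a-|S_H|)-\epsilon a\ge c(\alpha-h)a,\tag{5}$$
where $c=c_1\gamma/2$. Take $h=2$. Lemma 2(b) supplies the LETS required in the input. ∎

The range of degrees in Theorem 1 cannot be enlarged unless P = NP. If $\alpha=2$, every LETS has $b=0$. If $\beta=2$, the $(a,0)$ sets are unions of components, and their possible sizes can be computed in polynomial time.

**Theorem 2.** *For every $\alpha\ge3$ and $\epsilon>0$, there is $\beta_0$ such that, for every $\beta\ge\beta_0$,*
$$\text{Gap-LETS}\Big(\alpha,\ \beta,\ \alpha-2-\frac{\alpha-2}{2\alpha-3}-\epsilon\Big)$$
*is NP-hard under randomized reductions, on graphs of girth $\Omega(\log n)$ with $a=\Theta(n)$. In the No instances, the bound on $b$ holds for every ETS of size $a$.*

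*Proof.* We may assume $\epsilon<1$. We prove the statement with $5\epsilon$ in place of $\epsilon$, in six steps.

**Step 1.** (A property of random wirings.) Consider a set of nodes partitioned into clouds. Cloud $x$ has $L_x$ nodes, all with the same number of stubs. These stubs are matched uniformly at random with a prescribed set of stubs on check nodes, independently for different clouds. Each check has at most one stub prescribed for each cloud.

A *link* is a pair of stubs on one check. For a set $S$ of cloud nodes, let $p_x$ be the fraction of cloud $x$ that lies in $S$. Put
$$R_0=\lceil2/\epsilon\rceil,\qquad\theta=1/(3R_0),\qquad\delta=\epsilon/30.$$
A link whose stubs are prescribed for $x$ and $y$ has *weight* $\max(p_x,p_y)\min(p_x,p_y)^\theta$. Let $\omega(S)$ be the total weight of all links. It depends only on the numbers $p_x$, and is monotone in them.

**Fact 1.** *With probability at least $1-2^{1-\epsilon a/2}\prod_x(L_x+1)$, every $S$ with $|S|\le a$ and $\omega(S)\le\delta a$ satisfies $n_2(S)\le|S|+\epsilon a$.*

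To prove this, suppose that $S$ is a counterexample. At each check counted by $n_2(S)$, choose one link with both stubs wired to $S$. These links form a multigraph on $S$. Apply the following operations for as long as possible:

- delete a node of degree at most one;
- delete a component that is a cycle;
- delete $R_0$ nodes of degree two that form a path.

Only the last operation can decrease the number of edges minus the number of nodes. It does so by at most one, and it occurs at most $a/R_0\le\epsilon a/2$ times. We are left with a set $S'$ and a set $\Lambda$ of links on distinct checks such that
$$f:=|\Lambda|\ge|S'|+\epsilon a/2,\qquad\omega(S')\le\delta a.\tag{6}$$
From now on, densities and weights refer to $S'$. Let $s_x=p_xL_x$, and let $f_x$ be the number of stubs of $\Lambda$ prescribed for $x$.

The remaining edges split into paths, possibly closed, of at most $R_0$ edges each. Their ends have degree at least three and their interior nodes have degree two. On such a path with $r$ edges, assign to the two ends of the $i$th edge the exponents
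$$\frac23-\frac{i-1}{3r}\qquad\text{and}\qquad\frac13+\frac{i}{3r}.$$
Both are at least $1/3$, and their sum is at least $1+\theta$. A node of degree two receives total exponent $1$. A node of degree $j\ge3$ receives $2j/3\le j-1$. Since all $p_x\le1$, we obtain
$$\prod_xp_x^{\,f_x-s_x}\le\prod_{\lambda\in\Lambda}\operatorname{weight}(\lambda).\tag{7}$$

Now fix numbers $(s_x)$ and a set $\Lambda$ satisfying (6) and (7). The probability that, for every $x$, the $f_x$ stubs are wired into some $s_x$ nodes of cloud $x$ is at most
$$\prod_x\binom{L_x}{s_x}p_x^{f_x}\le\prod_x\mathrm e^{s_x}p_x^{\,f_x-s_x}\le\mathrm e^{f}\prod_{\lambda\in\Lambda}\operatorname{weight}(\lambda).$$
Clouds with $s_x=0$ have $f_x=0$ and are omitted from these products. Summing over all $\Lambda$ of size $f\ge\epsilon a/2$ gives at most
$$\frac{(\mathrm e\delta a)^f}{f!}\le\Big(\frac{2\mathrm e^2\delta}{\epsilon}\Big)^f\le2^{-f}.$$
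Summing over $f$ and $(s_x)$ proves Fact 1.

**Step 2.** (Smooth Label Cover, following [9].) Let $\ell$ and $T$ be constants to be chosen in Step 5. From a formula as in (K1), build a bipartite graph $(\mathcal A\cup\mathcal B,\mathcal E)$ as follows.

A node $u\in\mathcal A$ is an $\ell\times T$ array of clauses. An edge $e$ at $u$ selects, in each row, one clause and one of its variables. Its other end $v\in\mathcal B$ is the array with the selected clauses replaced by the selected variables. A *label* of an array gives a satisfying assignment to each clause entry separately, and a bit to each variable entry. Restriction defines a map $\pi_e$ from labels of $u$ to labels of $v$. A labeling *satisfies* $e$ if $\pi_e$ sends the label of $u$ to the label of $v$.

This graph has the following properties.

- It is biregular, with degrees $D_{\mathcal A}=(3T)^\ell$ and $D_{\mathcal B}=5^\ell$.
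- Each label has at most $d=4^\ell$ preimages under $\pi_e$.
- Two distinct labels of $u$ have the same image for at most a $1/T$ fraction of the edges at $u$. Indeed, a clause on which they differ is selected with probability $1/T$.
- In the Yes case, some labeling satisfies all edges. In the No case, every labeling satisfies at most a fraction $\eta=2^{-c_0\ell}$. To see this, condition on the selected positions and the unselected clauses, and apply (K2).

**Step 3.** (Construction of $H$.) Put $k=\alpha-1$. Choose the block length $t$ so large that
$$\varphi:=\frac1{1+kt/D}\le\frac{\alpha-2}{2\alpha-3}+\epsilon.$$
Let $m=2kD|\mathcal E|$, $M=m|\mathcal E|$, $L_{\mathcal A}=mD_{\mathcal A}/k$ and $L_{\mathcal B}=mD_{\mathcal B}/D$. The graph $H$ has four kinds of parts.

1. For each $u\in\mathcal A$ and each label $\sigma$, there is a cloud $(u,\sigma)$ of $L_{\mathcal A}$ variable nodes with $k$ stubs each.
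2. For each $v\in\mathcal B$ and each label $\tau$, there is a cloud $(v,\tau)$ of $L_{\mathcal B}$ blocks.
3. For each edge $e=uv$ and each label $\tau$ of $v$, there are $m$ *edge checks*. Each has one stub prescribed for $(v,\tau)$, and one for $(u,\sigma)$ for every $\sigma\in\pi_e^{-1}(\tau)$.
4. For each $u\in\mathcal A$, there are $L_{\mathcal A}/2$ *guard checks*. The $j$th is joined to nodes $2j-1$ and $2j$ of every cloud $(u,\sigma)$.

The stub counts agree for each cloud. Wire the stubs uniformly at random, and repair the wiring by Lemma 1. Here $F$ consists of the guard edges, which form a forest. Set
$$a=|\mathcal A|L_{\mathcal A}+t|\mathcal B|L_{\mathcal B}=M/k+tM/D.$$
Then $a$ is even, $M/\alpha\le a\le2M$, and there are $\varphi a/2$ guard checks.

The graph $H$ has variable degree $\alpha$, check degrees at most $\beta_0=2\cdot7^{\ell T}$, $O(a)$ nodes and girth $\Omega(\log a)$. Moreover, $a=\Theta(|\mathcal E|^2)$, whereas $\prod_x(L_x+1)=\exp(O(|\mathcal E|\log|\mathcal E|))$. Hence, with probability $1-o(1)$, Fact 1 holds for the edge checks before the repair, and the repair replaces $o(a)$ edges.

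**Step 4.** (The Yes case.) Select the clouds given by a labeling that satisfies all edges. They contain $a$ variable nodes. Every guard check has two selected neighbors, and every other check has zero or two. This is an $(a,0)$ ETS, whatever the wiring is.

**Step 5.** (Weights in the No case.) Let $S$ be an ETS of $H$ with $|S|\le a$. Let $\hat S$ consist of the nodes of $S$ in the $\mathcal A$-clouds, together with the blocks that meet $S$. Densities in this step refer to $\hat S$.

**Fact 2.** *The constants $\ell$ and $T$ can be chosen so that $\omega(\hat S)\le\delta a$ for every such $S$.*

No guard check has three neighbors in $S$, so $\sum_\sigma p_{u,\sigma}\le1$ for every $u$. Put $z_v=\sum_\tau p_{v,\tau}$. Let $\mathbb E$ denote the average over the edges $e=uv$. By biregularity,
$$\mathbb E z_v\le\frac{a}{|\mathcal B|L_{\mathcal B}}\le K:=2D.$$

For $e=uv$, take one edge check for each label $\tau$, and let $\omega_e$ be the total weight of their links. Then $\omega(\hat S)=M\,\mathbb E\omega_e$. Each cloud of $u$ or $v$ has exactly one stub among these checks.

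Fix $0<\kappa<\rho<1$. Call $e$ *bad* if $\pi_e$ is not injective on $\{\sigma:p_{u,\sigma}\ge\kappa\}$, and *good* otherwise. This set has at most $1/\kappa$ elements, so the fraction of bad edges is at most $1/(T\kappa^2)$. We divide the links into four classes.

*(i) The smaller density is below $\kappa$.* Charge each link to a stub of larger density. A stub belongs to at most $d$ links, so this class contributes at most $d\kappa^\theta(1+z_v)$ to $\omega_e$.

*(ii) Both densities are at least $\kappa$, and $e$ is bad.* There are at most $\kappa^{-2}$ such links for each $e$, and each has weight at most one. They contribute at most $1/(T\kappa^4)$ to $\mathbb E\omega_e$.

*(iii) The smaller density is in $[\kappa,\rho)$, and $e$ is good.* Each check has at most one such link. The contribution to $\omega_e$ is at most $\rho^\theta(1+z_v)$.

*(iv) Both densities are at least $\rho$, and $e$ is good.* The contribution to $\omega_e$ is at most
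$$N_e:=\big|\{\sigma:\ p_{u,\sigma}\ge\rho,\ p_{v,\pi_e(\sigma)}\ge\rho\}\big|\le1/\rho.$$
The edges with $z_v>K/\rho^2$ form at most a $\rho^2$ fraction, so they contribute at most $\rho$ to $\mathbb EN_e$. For the other edges, consider the random labeling in which each node of $\mathcal A\cup\mathcal B$ picks a uniform label among those of density at least $\rho$, or any label if there is none. At such an edge, $u$ has at most $1/\rho$ choices and $v$ has at most $K/\rho^3$. The edge is therefore satisfied with probability at least $N_e\rho^4/K$. By Step 2, these edges contribute at most $K\eta/\rho^4$ to $\mathbb EN_e$.

Altogether,
$$\mathbb E\omega_e\le\big[(1+K)\rho^\theta+\rho\big]+\frac{K\eta}{\rho^4}+(1+K)d\kappa^\theta+\frac1{T\kappa^4}.$$
Choose $\rho$, $\ell$, $\kappa$ and $T$, in this order, to make the four terms at most $\delta/(4\alpha)$ each. This is possible because $K$, $\theta$ and $\delta$ depend only on $\alpha$ and $\epsilon$, while $\eta$ and $d$ depend only on $\ell$. Since $M\le\alpha a$, Fact 2 follows.

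**Step 6.** (Counting satisfied checks.) In the No case, with probability $1-o(1)$, every ETS $S$ of $H$ with $|S|\le a$ has:

- at most $|\hat S|+\epsilon a+o(a)$ edge checks with two neighbors in $S$, by Facts 1 and 2 and the bound on the repair;
- at most $|S|-|\hat S|$ such checks inside blocks, because blocks are paths;
- at most $\frac12\min\{|S|,\varphi a\}$ such guard checks, because each variable node lies on at most one guard check.

By (1),
$$b_H(S)\ge(\alpha-2)|S|-\min\{|S|,\varphi a\}-3\epsilon a.\tag{8}$$

For $\beta\ge\beta_0$, apply the randomized version of Lemma 2 with $h=2$. The $(a,0)$ ETS of the Yes case survives. If $S$ is an ETS of $G$ of size $a$, then $S_H$ is an ETS of $H$. In the No case, (2) and (8) therefore give
$$b_G(S)\ge(\alpha-2-\varphi-4\epsilon)a\ge\Big(\alpha-2-\frac{\alpha-2}{2\alpha-3}-5\epsilon\Big)a.\qquad∎$$

For $\alpha=3,4,5,6$, the gap in $b/a$ given by Theorem 2 approaches $2/3$, $8/5$, $18/7$ and $32/9$, respectively. The largest possible values are $1$, $2$, $3$ and $4$.

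## IV. Computational Complexity of Approximating EABSs

The loss in Theorem 2 comes from the guard checks, which may be satisfied in a No instance. They add at most one satisfied check to each variable node. When $\alpha\ge4$, every node of an EABS must have at least three satisfied checks anyway, and the loss disappears.

**Theorem 3.** *The following hold on graphs of girth $\Omega(\log n)$.*

*(i) For all $\alpha,\beta\ge3$, Gap-EABS$(\alpha,\beta,c\lfloor\frac{\alpha-1}2\rfloor)$ is NP-hard, with $c$ as in Theorem 1.*

*(ii) For every $\alpha\ge4$ and $\epsilon>0$, there is $\beta_0$ such that, for every $\beta\ge\beta_0$, Gap-EABS$(\alpha,\beta,\lfloor\frac{\alpha-1}2\rfloor-\epsilon)$ is NP-hard under randomized reductions, even when $a=\Theta(n)$.*

*Proof.* Apply Lemma 2 with $h=\lfloor\alpha/2\rfloor+1$, so that $\alpha-h=\lfloor\frac{\alpha-1}2\rfloor$. The set in Lemma 2(b) is then an EABS. So is the $(a,0)$ ETS in the Yes case of either reduction.

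Part (i) follows from (5). For part (ii), use the graph $H$ from the proof of Theorem 2. Since $h\ge3$, inequality (8) gives, in the No case,
$$b_H(S_H)\ge(\alpha-3)|S_H|-3\epsilon a\ge(\alpha-h)|S_H|-3\epsilon a$$
for every ETS $S$ of $G$ of size $a$. By (2), $b_G(S)\ge(\alpha-h-4\epsilon)a$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

Every EABS has $b\le\lfloor\frac{\alpha-1}2\rfloor a$. Part (ii) thus shows that, for these degrees and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm improves on the guarantee of returning an arbitrary feasible solution by more than $\epsilon a$. This holds even when an $(a,0)$ EABS is promised to exist.

## V. Conclusion

We showed that minimizing the number of unsatisfied checks of a LETS or an EABS of given size remains hard on feasible instances of logarithmic girth. For all degrees $\alpha,\beta\ge3$, an additive error of order $\alpha a$ is unavoidable unless P = NP. For sufficiently large check degrees, and under randomized reductions, we determined the optimal additive gap for EABSs with $\alpha\ge4$, and the gap for LETSs to within $a/2$.

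We do not know whether the term $\frac{\alpha-2}{2\alpha-3}$ can be removed from Theorem 2, or whether that reduction can be made deterministic. Our value of $\beta_0$ is very large, and the optimal constants for small check degrees also remain open.
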